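# How Warm Can a Private Warm Start Be? Convex Rates for Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowy, Ullman and Wright find stationary points privately by warm-starting a local method with the exponential mechanism. We study how far this warm start can be improved. First, we show that smooth fully connected networks with $d$ weights and $k$ neurons can be *globally* minimized on $n$ examples, under $(\varepsilon,\delta)$-differential privacy, with excess empirical risk $\widetilde O((\sqrt d+k)/\varepsilon n)$. The exponential mechanism gives $\widetilde O(d/\varepsilon n)$. For bounded depth and comparable widths, our bound equals the optimal rate for *convex* losses. Second, for these networks we improve the gradient norm from $\widetilde O(d^{2/3}/\varepsilon n)$ to $\widetilde O(\sqrt d/\varepsilon n)$, the rate that Lowy et al. conjectured to be attainable. Third, we prove matching lower bounds for $d\le\varepsilon n$. They show that smoothness is essential: without it, the same architectures require excess risk $\Omega(d^{3/4}/\varepsilon n)$. They also confirm that the exponential mechanism is optimal for unstructured smooth losses. Our algorithm, like the exponential mechanism, is not computationally efficient.

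## 1 Introduction

Trained neural networks can reveal individual training examples (Carlini et al., 2021). *Differential privacy* (DP) (Dwork et al., 2006) limits this leakage at some cost in accuracy. For convex losses the cost is known: the optimal excess empirical risk and gradient norm are both $\widetilde\Theta(\sqrt d/\varepsilon n)$ (Bassily et al., 2014; Arora et al., 2023). We call this the *convex rate*. Throughout the introduction, the Lipschitz constant, smoothness and radius are constants, logarithms are suppressed, and $d\le\varepsilon n$.

**Warm Starts for Non-Convex Losses.** Consider a smooth non-convex empirical loss
$$\widehat F_X(w)=\frac1n\sum_{i=1}^n f(w,x_i).$$
Lowy et al. (2024) showed that a private point with excess risk $\psi$ can be turned into one with gradient norm about $\sqrt d/\varepsilon n+\psi^{1/3}(\sqrt d/\varepsilon n)^{2/3}$. The exponential mechanism (McSherry and Talwar, 2007) has $\psi\approx d/\varepsilon n$, which yields gradient norm $d^{2/3}/\varepsilon n$.

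They conjectured that this $\psi$ is optimal for general smooth losses, and that the convex rate for gradients is nevertheless attainable. They reached that rate under quasar-convexity and under the Kurdyka–Łojasiewicz (KL) condition. Both conditions exclude spurious local minima, and a network need not satisfy either.

> **Question 1.** What is the best private warm start for a smooth neural network, with no assumption on its landscape? Is it good enough to give the convex rate?

Let $k$ be the number of neurons, not counting inputs.

**Contribution 1.** We give a warm start with excess risk $\widetilde O((\sqrt d+k)/\varepsilon n)$ (Theorem 4.1). This is the convex rate whenever $k=O(\sqrt d)$. That condition holds, for example, when the depth is bounded and the hidden layers have a common width, which is at least the output dimension and at most the input dimension. The only property of networks that we use is the rank-one form of their per-example gradients.

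**Contribution 2.** For $k=O(\sqrt d)$ we find $\widetilde O(\sqrt d/\varepsilon n)$-stationary points (Corollary 5.1). This proves the second conjecture of Lowy et al. for such networks. Both upper bounds have analogues for shared weights and sparse gradients (Theorem 6.1).

**Limits of Warm Starting.** Ganesh et al. (2023b) proved a $\widetilde\Omega(d/\varepsilon n)$ risk bound for non-smooth losses. As Lowy et al. noted, smoothing their example extends it when the smoothness parameter is large enough.

**Contribution 3.** We prove the lower bound $\Omega((\sqrt d+k)/\varepsilon n)$ for every choice of layer widths (Theorem 7.1). The case $k=d$ proves the first conjecture of Lowy et al. For equal widths and unrestricted smoothness, the lower bound rises to $\Omega(\sqrt{kd}/\varepsilon n)$. Thus smoothness improves the optimal rate for networks polynomially, although it does not do so for convex losses on a ball or for general non-convex losses.

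| Loss class | Measure | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Smooth network | excess risk | $d$ | $\sqrt d+k$ | $\sqrt d+k$ |
| Smooth network, $k=O(\sqrt d)$ | gradient norm | $d^{2/3}$ | $\sqrt d$ | $\sqrt d$ |
| Equal-width network, smoothness unrestricted | excess risk | $d$ | – | $\sqrt{kd}$ |
| General smooth | excess risk | $d$ | – | $d$ |

*Table 1: Summary of results. Every entry is to be divided by $\varepsilon n$.*

### 1.1 Our Approach

The exponential mechanism must run at a high temperature because one example's loss can vary greatly across near-minimizers. We draw a short sequence of linear perturbations of the objective, at decreasing temperatures. Each draw localizes the eventual output in every fixed direction, and this makes the next, colder draw private.

Applied directly to the weights, this procedure does not exploit smoothness well enough. We therefore also perturb two *matrix squares* of each layer, $WW^\top$ and $(WW^\top)^{1/2}W$. An example's Taylor remainder is quadratic in the weights, but we show that it is bounded by a seminorm of the change in these squares. The squares lie in nuclear-norm balls, whose Gaussian width is small. As a result, the linear part of the loss costs $\sqrt d$, and curvature adds only $k$ to this order.

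### 1.2 Roadmap

Section 2 fixes notation, and Section 3 presents the selection mechanism. We apply it to excess risk (Section 4), stationary points (Section 5) and other structured losses (Section 6). Section 7 proves the lower bounds. Appendix A discusses related work.

## 2 Preliminaries

**Assumptions and Notation.** The parameter is $w=(W_1,\dots,W_\ell)$, where $W_l\in\mathbb R^{h_l\times h_{l-1}}$. Put
$$d=\sum_{l=1}^\ell h_lh_{l-1},\qquad k=\sum_{l=1}^\ell h_l.$$
We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Euclidean (Frobenius), operator and nuclear norms. The closed Euclidean ball of radius $R$ about the origin is $\mathbb B_R$. The symbol $\lesssim$ hides absolute constants. In formal statements, $\widetilde O$ also hides logarithms of $n$ and $d$.

**Assumption 2.1 (Network loss).** We have $f(w,x)=\phi(w,x)+r(w)$, and the following hold on $\mathbb B_{2D}$ for every $x$.

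1. The functions $\phi(\cdot,x)$ and $r$ are $C^2$, $L$-Lipschitz and $\beta$-smooth.
2. Each matrix $\nabla_{W_l}\phi(w,x)$ has rank at most one. The rows of $\nabla_{W_1}\phi(w,x)$ are multiples of a unit vector $a_x$ that does not depend on $w$.

Part 2 holds for every differentiable fully connected network, with any loss on its output. Indeed, backpropagation writes each layer's gradient as an outer product with that layer's input. A bias can be treated as a constant neuron. The term $r$ allows for weight decay.

Part 2 is invariant under translation, so the origin may stand for any public initialization. If the depth, $D$, the input norms and the operator norms at initialization are bounded, then standard smooth activations such as $\tanh$, with a smooth Lipschitz output loss, give $L,\beta=O(1)$ at every width. When $\ell=h_0=1$, part 2 is vacuous and $k=d$.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
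$$\mathbb P(\mathcal A(X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in S)+\delta$$
for all events $S$ and all *neighbors* $X,X'$, meaning data sets that differ in one record. We assume $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/6$.

**Gaussian Tools.** Let $Z$ denote a standard Gaussian vector. We use four known results.

- **(G1)** If $\varphi$ is $K$-Lipschitz, then $\ln\mathbb Ee^{t\varphi(Z)}\le t\,\mathbb E\varphi(Z)+t^2K^2/2$. A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$ (see Vershynin, 2018).
- **(G2)** For a finite set $T$ of vectors, $\ln\mathbb E\exp\big(\max_{a\in T}[\langle Z,a\rangle-\|a\|^2/2]\big)\le\mathbb E\max_{a\in T}\langle Z,a\rangle$ (Vitale, 1996).
- **(G3)** There is an absolute constant $c$ with the following property. If $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(cZ)$ for all convex $\varphi$ (van Handel, 2025, Theorem 1.1, strengthening Talagrand's comparison theorem).
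- **(G4)** For a seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp(O((\mathbb E|Z|)^2/\eta^2))$ balls of $|\cdot|$-radius $\eta$ (Pajor and Tomczak-Jaegermann, 1986).

We also use the fact that the unit ball of $\mathbb R^m$ contains $2^m$ points at pairwise distance at least $1/2$. This follows by comparing volumes for a maximal separated set.

## 3 Our Selection Framework

Let $\mathcal V$ be a public set of $N$ candidates. We want to maximize a data-dependent score $G:\mathcal V\to\mathbb R$. A *lift* is a public map $\theta:\mathcal V\to\mathbb R^M$, and its *width* is $\mathbb E\max_v\langle Z,\theta(v)\rangle$.

**Definition 3.1.** A function $u:\mathcal V\to\mathbb R$ is *regular* for $\theta$ if there are vectors $g(v')$ of norm at most $1$, and a seminorm $\|\cdot\|_u$ with $\mathbb E\|Z\|_u\le1$, such that
$$\big|u(v)-u(v')-\langle g(v'),\theta(v)-\theta(v')\rangle\big|\le\|\theta(v)-\theta(v')\|_u\quad\text{for all }v,v'.$$

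The algorithm does not need to know these vectors or the seminorm.

> **Algorithm 1: Multi-Temperature Exponential Mechanism**
>
> **Input:** score $G$, lift $\theta$, and a bound $\omega>0$ on its width.
>
> 1. With $C_0$ a large absolute constant, set
> $$J=\lceil\log_2\ln(N+2)\rceil,\qquad \sigma=\frac{C_0J\sqrt{\ln(1/\delta)}}{\varepsilon},\qquad \lambda_j=\frac{2^{j-1}\varepsilon}{24\,\omega}\quad(1\le j\le J+1).$$
> 2. Let $\nu_1,\dots,\nu_J$ be $\mathcal N(0,\mathbf I_M)$, and let $\nu_{J+1}$ be uniform on $\mathcal V$. Writing $v=z_{J+1}$, define
> $$V_{J+1}(z_{\le J+1})=G(v)+\sum_{j=1}^J\Big[\sigma\langle z_j,\theta(v)\rangle-\tfrac12\lambda_j\sigma^2\|\theta(v)\|^2\Big],$$
> $$V_{j-1}(z_{<j})=\frac1{\lambda_j}\ln\int e^{\lambda_jV_j(z_{\le j})}\,d\nu_j(z_j)\qquad(j=J+1,\dots,1).$$
> 3. For $j=1,\dots,J+1$, draw $z_j$ with density $e^{\lambda_j(V_j-V_{j-1})}$ relative to $\nu_j$.
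>
> **Return:** $v=z_{J+1}$.

The integrals are finite because each $V_j$ is Lipschitz in its Euclidean arguments. We write $V_j^G$ to display the score.

**Theorem 3.2.** Suppose $G_{X'}-G_X$ is regular for $\theta$ whenever $X,X'$ are neighbors. Then Algorithm 1 is $(\varepsilon,\delta)$-DP. For each $\zeta\in(0,1)$, with probability at least $1-\zeta$,
$$\max G_X-G_X(v)\lesssim\frac\omega\varepsilon\Big(J^2\sqrt{\ln(1/\delta)}+\ln(1/\zeta)\Big).$$

The proof rests on the next two lemmas and is completed in Appendix B. Expectations refer to a run with score $G$.

**Lemma 3.3.** For $H:\mathcal V\to\mathbb R$, let $\Delta_j=V_j^{G+H}-V_j^G$. If $0\le j\le J$ and $0<\lambda\le\lambda_{j+1}$, then
$$\mathbb E[e^{\lambda H(v)}\mid z_{\le j}]\le e^{\lambda\Delta_j}.$$
In particular, $\mathbb E[H(v)\mid z_{\le j}]\le\Delta_j$.

*Proof.* The recursion gives $\mathbb E[e^{\lambda_{i+1}\Delta_{i+1}}\mid z_{\le i}]=e^{\lambda_{i+1}\Delta_i}$. For $i\ge j$ we have $\lambda\le\lambda_{i+1}$, so Jensen's inequality gives $\mathbb E[e^{\lambda\Delta_{i+1}}\mid z_{\le i}]\le e^{\lambda\Delta_i}$. Iterate and use $\Delta_{J+1}=H(v)$. The last claim is another application of Jensen's inequality. ∎

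**Lemma 3.4 (Localization).** For $1\le j\le J$, let $\xi_j=\lambda_j\sigma\theta(v)-z_j$. Then for every $a\in\mathbb R^M$,
$$\mathbb E[e^{\langle a,\xi_j\rangle}\mid z_{<j}]\le e^{\|a\|^2/2}.$$

*Proof.* Let $\pi$ be the Lebesgue density of $z_j$ given $z_{<j}$. Shifting $z_j$ by $a$ has the same effect on $V_j$ as adding $H=\sigma\langle a,\theta(\cdot)\rangle$ to the score. By Lemma 3.3 with $\lambda=\lambda_j$,
$$\frac{\pi(z_j+a)}{\pi(z_j)}=e^{-\langle a,z_j\rangle-\|a\|^2/2+\lambda_j\Delta_j}\ge e^{-\|a\|^2/2}\,\mathbb E[e^{\langle a,\xi_j\rangle}\mid z_{\le j}].$$
The left side integrates to $1$ against $\pi$. ∎

Thus, whatever the landscape of $G$, the draw $z_j$ determines $\theta(v)$ to within about $1/(\lambda_j\sigma)$ in each fixed direction.

## 4 Optimal Excess Risk for Smooth Networks

**Theorem 4.1 (Warm Start for Networks).** Grant Assumption 2.1, and let $\mathcal W\subseteq\mathbb B_D$ be any nonempty compact set. There is an $(\varepsilon,\delta)$-DP algorithm whose output $w_0\in\mathcal W$ satisfies
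$$\mathbb E\widehat F_X(w_0)-\min_{\mathcal W}\widehat F_X=\widetilde O\left(\frac{\big[LD\sqrt d+\beta D^2(k+\sqrt{h_0h_1})\big]\sqrt{\ln(1/\delta)}}{\varepsilon n}\right).$$
The same bound, multiplied by $1+\ln(1/\zeta)$, holds with probability at least $1-\zeta$.

Since $h_0h_1\le d$, this is the rate in Table 1. To prove it, we construct a lift of small width. The first step shows that rank-one gradients upgrade Euclidean smoothness to smoothness in operator norm. For $V=(V_1,\dots,V_\ell)\in\mathbb R^d$, put
$$|V|_x^2=\|V_1a_x\|^2+\sum_{l\ge2}\|V_l\|_{\rm op}^2.$$

**Lemma 4.2.** For $w,w'\in\mathbb B_D$,
$$\big|\phi(w,x)-\phi(w',x)-\langle\nabla\phi(w',x),w-w'\rangle\big|\le\beta\,|w-w'|_x^2.$$

*Proof.* Let $H$ be the Hessian of $\phi(\cdot,x)$ at a point of $\mathbb B_D$. Each $U$ in the range of $H$ is a limit of difference quotients of gradients. Hence each $U_l$ has rank at most two, and the rows of $U_1$ are multiples of $a_x$. It follows that
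$$\langle U,V\rangle\le\|U_1\|\,\|V_1a_x\|+\sum_{l\ge2}\sqrt2\,\|U_l\|\,\|V_l\|_{\rm op}\le\sqrt2\,\|U\|\,|V|_x.$$
Let $\Pi$ be the orthogonal projection onto the range of $H$. Taking $U=\Pi V$ gives $\|\Pi V\|\le\sqrt2\,|V|_x$. Since $H$ is symmetric,
$$|\langle V,HV\rangle|=|\langle\Pi V,H\Pi V\rangle|\le2\beta|V|_x^2.$$
Taylor's theorem completes the proof. ∎

The second step bounds this quadratic remainder by a seminorm in new coordinates. Define
$$A(W)=WW^\top,\qquad C(W)=(WW^\top)^{1/2}W.$$
The nonzero singular values of both matrices are the squares of those of $W$. Therefore
$$\|A(W)\|_*=\|C(W)\|_*=\|W\|^2.\tag{1}$$

**Lemma 4.3.** For matrices $W,W'$ of the same shape and every unit vector $a$,
$$\|(W-W')a\|^2\le4\,\|(C(W)-C(W'))a\|+6\,\|A(W)-A(W')\|_{\rm op}.$$

*Proof.* Abbreviate the four matrices by $A,A',C,C'$, and let $\eta=\|A-A'\|_{\rm op}$. Take polar decompositions $W=SO$ and $W'=S'O'$, where $S=A^{1/2}$, $S'=(A')^{1/2}$, and $O,O'$ are contractions. The vectors $b=Oa$ and $b'=O'a$ have norm at most $1$, and
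$$(W-W')a=S(b-b')+(S-S')b'.\tag{2}$$

We have $A\preceq A'+\eta\mathbf I\preceq(S'+\sqrt\eta\,\mathbf I)^2$. The square root is operator monotone, so $S\preceq S'+\sqrt\eta\,\mathbf I$. By symmetry, $\|S-S'\|_{\rm op}^2\le\eta$.

Next, $Ab=Ca$ and $A'b'=C'a$. Thus $A(b-b')=(C-C')a+(A'-A)b'$, and
$$\|S(b-b')\|^2=\langle b-b',A(b-b')\rangle\le2\|(C-C')a\|+2\eta.$$
Substitute both estimates into (2), using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. ∎

In Lemma 4.3, the matrix $C-C'$ is tested only on $a$, and the size of $A-A'$ does not depend on the input dimension. This is why inputs do not count toward $k$.

*Proof of Theorem 4.1.* Let $\mathcal V\subseteq\mathcal W$ be a $(D/n)$-net of size $N\le(3n)^d$, and take the score $G_X=-n\widehat F_X$. Restricting to $\mathcal V$ lowers the best score by at most $2LD$.

**The lift.** List the $2\ell$ matrices $A(W_l),C(W_l)$ as $P_1(w),\dots,P_{2\ell}(w)$, with $P_1=C(W_1)$. If $P_i$ has shape $a\times b$, put $\gamma_i=\sqrt a+\sqrt b$. Define the seminorms
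$$|P|_{1,x}=\|Pa_x\|,\qquad |P|_{i,x}=\|P\|_{\rm op}\quad(i\ge2).$$
By (G1), their Gaussian means are at most $\alpha_1=\sqrt{h_1}$ and $\alpha_i=\gamma_i$, respectively. Set
$$Q=\sum_i\alpha_i\gamma_i\le\big(h_1+\sqrt{h_0h_1}\big)+\sum_{l\ge1}4h_l+\sum_{l\ge2}2(h_l+h_{l-1})\le9k+\sqrt{h_0h_1}.$$
Our lift is
$$\theta(w)=\Big(2Lw,\ \big(12\beta Q\,P_i(w)/\gamma_i\big)_{i=1}^{2\ell}\Big).$$

**Regularity.** Neighboring scores differ by a function $u=\phi(\cdot,x)-\phi(\cdot,x')$. Apply Lemma 4.3 with $a=a_x$ in the first layer, and take the supremum over $a$ in the other layers. This gives
$$|w-w'|_x^2\le6\sum_i|P_i(w)-P_i(w')|_{i,x}.$$
By Lemma 4.2, the inequality in Definition 3.1 therefore holds with
$$g(w')=\Big(\frac{\nabla u(w')}{2L},0,\dots,0\Big),\qquad\|(y_0,\dots,y_{2\ell})\|_u=\frac1{2Q}\sum_{i\ge1}\gamma_i\big(|y_i|_{i,x}+|y_i|_{i,x'}\big).$$
We have $\|g(w')\|\le1$ and $\mathbb E\|Z\|_u\le Q^{-1}\sum_i\alpha_i\gamma_i=1$. So $u$ is regular.

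**Width.** By (1), $\sum_i\|P_i(w)\|_*\le2D^2$. Split $Z$ into blocks $Z_0,\dots,Z_{2\ell}$. Duality of the operator and nuclear norms bounds the width by
$$2LD\sqrt d+24\beta QD^2\ \mathbb E\max_{i\ge1}\frac{\|Z_i\|_{\rm op}}{\gamma_i}.$$
Each ratio has mean at most $1$ and is $\frac12$-Lipschitz in $Z_i$. By (G1), the expected maximum is at most $1+\sqrt{\ln(2\ell)}$.

Apply Theorem 3.2, noting that $J\lesssim1+\ln(d\ln(3n))$, and divide by $n$. Integrating the tail gives the bound in expectation. ∎

## 5 Optimal Rate for Stationary Points of Smooth Networks

We now use Theorem 4.1 as the first stage of the warm-start framework of Lowy et al. Deep networks are usually Lipschitz and smooth only on bounded sets. Our warm start is accurate enough that the second stage never has to leave $\mathbb B_{2D}$.

**Corollary 5.1.** Grant Assumption 2.1. There is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If the minimum of $\widehat F_X$ over $\mathbb B_{2D}$ is attained in $\mathbb B_D$, then
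$$\mathbb E\|\nabla\widehat F_X(w_{\rm priv})\|=\widetilde O\left(\frac{\big[(L+\beta D)\sqrt d+\beta Dk\big]\sqrt{\ln(1/\delta)}}{\varepsilon n}\right).$$

*Proof.* Obtain $w_0$ from Theorem 4.1 with $\mathcal W=\mathbb B_D$ and budget $(\varepsilon/2,\delta/2)$. Then run a single phase of DP-SPIDER (Arora et al., 2023), with $n$ normalized steps of length $\eta=D/n$:
$$\nabla_0=\nabla\widehat F_X(w_0)+\mathcal N(0,\tau^2\mathbf I_d),\qquad w_{t+1}=w_t-\eta\,\nabla_t/\|\nabla_t\|,$$
$$\nabla_{t+1}=\nabla_t+\nabla\widehat F_X(w_{t+1})-\nabla\widehat F_X(w_t)+\mathcal N(0,\tau^2\mathbf I_d/n).$$
Return a uniformly random element of $w_0,\dots,w_{n-1}$. All iterates lie in $\mathbb B_{2D}$.

**Privacy.** The first query has sensitivity $2L/n$, and each later query has sensitivity $2\beta\eta/n$. By adaptive composition of Gaussian mechanisms (Bun and Steinke, 2016), this stage is $(\varrho+2\sqrt{\varrho\ln(2/\delta)},\delta/2)$-DP with
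$$\varrho=\frac{2(L^2+\beta^2D^2)}{n^2\tau^2}.$$
It suffices to take $\tau=O((L+\beta D)\sqrt{\ln(1/\delta)}/\varepsilon n)$.

**Stationarity.** The error $e_t=\nabla_t-\nabla\widehat F_X(w_t)$ is the sum of the noise vectors so far, so $\mathbb E\|e_t\|\le\tau\sqrt{2d}$. Since $\widehat F_X$ is $2\beta$-smooth,
$$\widehat F_X(w_{t+1})\le\widehat F_X(w_t)-\eta\|\nabla\widehat F_X(w_t)\|+2\eta\|e_t\|+\beta\eta^2.$$
Summing over $t$ and dividing by $n\eta=D$ gives
$$\mathbb E\|\nabla\widehat F_X(w_{\rm priv})\|\le\frac{\mathbb E\widehat F_X(w_0)-\min_{\mathbb B_{2D}}\widehat F_X}{D}+2\tau\sqrt{2d}+\frac{\beta D}n.$$
Theorem 4.1 bounds the first term. ∎

**Remark 5.2 (More than $\sqrt d$ neurons).** Suppose Assumption 2.1 holds on all of $\mathbb R^d$, a global minimizer lies in $\mathbb B_D$, and $L,\beta,D=O(1)$. Put $a=\sqrt{d\ln(1/\delta)}/\varepsilon n$. Theorem 3.2 of Lowy et al. turns a warm start whose excess risk is at most $\psi$ with probability at least $1-\sqrt d/\varepsilon n$ into a point with expected gradient norm $O(a+\psi^{1/3}a^{2/3})$. With Theorem 4.1, this is
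$$\widetilde O\Big(\big(\sqrt d+(kd)^{1/3}\big)\sqrt{\ln(1/\delta)}/\varepsilon n\Big).$$
It improves on their $d^{2/3}$ whenever $k$ is polynomially smaller than $d$.

## 6 Improved Rates for Other Structured Losses

A different lift handles any loss whose curvature is confined to a known small set of directions.

**Theorem 6.1.** Grant part 1 of Assumption 2.1. Suppose all differences $\nabla\phi(w,x)-\nabla\phi(w',x)$ lie in a known closed set $\mathcal C$ that is invariant under scalar multiplication. Define
$$|V|_{\mathcal C}=\sup\{\langle U,V\rangle:U\in\mathcal C,\ \|U\|\le1\},\qquad\kappa=1+(\mathbb E|Z|_{\mathcal C})^2.$$
Then Theorem 4.1 holds with $\kappa$ in place of $k+\sqrt{h_0h_1}$, and Corollary 5.1 holds with $\kappa$ in place of $k$.

See Appendix C for the proof. Here are two examples.

- **Shared weights.** If each weight matrix is applied to at most $s$ vectors per example, then its gradient has rank at most $s$. We may take $|V|_{\mathcal C}^2\le2s\sum_l\|V_l\|_{\rm op}^2$, so $\kappa\lesssim s(h_0+k)$.
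- **Sparse gradients.** If every per-example gradient is $s$-sparse, we may take $|V|_{\mathcal C}\le\sqrt{2s}\,\|V\|_\infty$, so $\kappa\lesssim s\ln(2d)$.

Theorem 6.1 does not subsume Theorem 4.1, because for networks it pays linearly for the input dimension $h_0$.

## 7 Lower Bounds

Let $m=\min\{h_0,\dots,h_{\ell-1}\}$, and note that $mk\le d$.

**Theorem 7.1.** Fix any widths and any $L,\beta,D>0$, and suppose $d\le\varepsilon n$. For each statement below there is a loss, satisfying Assumption 2.1 on all of $\mathbb R^d$, such that the output $w$ of every $(\varepsilon,\delta)$-DP algorithm obeys the bound on some data set.

- **(a)** $\displaystyle\mathbb E\widehat F_X(w)-\min_{\mathbb B_D}\widehat F_X\gtrsim\frac{k\min\{LD\sqrt m,\ \beta D^2\}}{\varepsilon n}$.
- **(b)** If the output must lie in $\mathbb B_D$, then $\displaystyle\mathbb E\widehat F_X(w)-\min_{\mathbb B_D}\widehat F_X\gtrsim\frac{LD\sqrt d}{\varepsilon n}$.
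- **(c)** $\displaystyle\mathbb E\|\nabla\widehat F_X(w)\|\gtrsim\frac{\min\{L,\beta D\}\sqrt d}{\varepsilon n}$.

In (a) and (c), the output may be any point of $\mathbb R^d$, and $\widehat F_X$ has a global minimizer in $\mathbb B_D$.

*Proof.* Let $t=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Each construction encodes at most $d$ independent uniform signs, using $t$ identical records per sign. This takes at most $dt\le n$ records. The remaining records have $\phi=0$.

Flipping one sign changes $t$ records. By group privacy, the error probability $p$ of any private guess of that sign satisfies
$$1-p\le e^{t\varepsilon}p+te^{t\varepsilon}\delta\le ep+\tfrac12.$$
Hence $p\ge1/8$. Below, $E$ denotes the number of incorrect guesses.

**(a)** Take $r=0$. For $b\in[m]$, let $w^{(b)}\in\mathbb R^k$ stack the $b$-th columns of all the layers. Put $\rho=D/\sqrt m$. Choose points $c_s$, indexed by $s\in\{\pm1\}^k$, in the radius-$\rho$ ball of $\mathbb R^k$ and at pairwise distance at least $\rho/2$.

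The function $\chi(y)=(1-\|y\|^2)_+^3$ is $C^2$, and its gradient and Hessian have norm at most $6$. For a record $x=(b,i,y)\in[m]\times[k]\times\{\pm1\}$, define
$$\phi(w,x)=-\eta\sum_{s:\,s_i=y}\chi\Big(\frac{4(w^{(b)}-c_s)}{\rho}\Big),\qquad\eta=\min\Big\{\frac{L\rho}{24},\frac{\beta\rho^2}{96}\Big\}.$$
At each point at most one summand is nonzero, so $\phi$ is $L$-Lipschitz and $\beta$-smooth. Its gradient is supported on column $b$ of each layer. Part 2 of Assumption 2.1 therefore holds, with $a_x$ the $b$-th basis vector.

Encode sign vectors $s^1,\dots,s^m\in\{\pm1\}^k$ by the records $(b,i,s^b_i)$. Consider the point with $w^{(b)}=c_{s^b}$ for all $b$ and all other entries zero. It lies in $\mathbb B_D$ and gives every such record its minimum loss $-\eta$.

From the output $w$, guess $s^b$ to be the label of a point $c_s$ nearest to $w^{(b)}$. If the guess of $s_i^b$ is wrong, the corresponding $t$ records have loss $0$. So the expected excess risk is at least $\eta t\,\mathbb E[E]/n\ge\eta tmk/(8n)$, as claimed.

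**(b)** Take $r=0$ and $\phi(w,(i,y))=-Lyw_i$ for $i\in[d]$. Each gradient has a single nonzero entry, so Assumption 2.1 holds. Encode $s\in\{\pm1\}^d$ by the records $(i,s_i)$, and guess $s_i$ to be the sign of $w_i$.

Then $\widehat F_X(w)=-(Lt/n)\langle s,w\rangle$. For $w\in\mathbb B_D$,
$$\langle s,w\rangle\le D\sqrt{d-E}\le D\sqrt d\,\Big(1-\frac E{2d}\Big).$$
So the expected excess risk is at least $LtD\sqrt d/(16n)$.

**(c)** Let $L_0=\min\{L,\beta D\}$. Use the records and guesses from (b), now with
$$\phi(w,(i,y))=-\tfrac12L_0\,yw_i,\qquad r(w)=L_0\sqrt{\|w\|^2+D^2}.$$
Then $\nabla\widehat F_X=\nabla r-\mu$, where $\mu=L_0ts/(2n)$. Since $\|\mu\|\le L_0/2$, the minimizer has norm at most $D/\sqrt3$.

The vector $\nabla r(w)$ is a positive multiple of $w$. Each wrong guess therefore gives a gradient coordinate of magnitude at least $L_0t/(2n)$. Finally, $\mathbb E\sqrt E\ge\mathbb E[E]/\sqrt d\ge\sqrt d/8$. ∎

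Parts (b) and (c) check that the known convex lower bounds persist inside our class. Together with (a), they have the following consequences for $d\le\varepsilon n$, up to logarithms.

- **Optimality.** For every choice of widths and all $\beta\lesssim L/D$, the minimax excess risk on $\mathbb B_D$ under Assumption 2.1 is $(LD\sqrt d+\beta D^2k)/\varepsilon n$. If all widths equal $h$, this remains true for all $\beta\lesssim L\sqrt h/D$. Corollary 5.1 is optimal when $\beta D\asymp L$ and $k\lesssim\sqrt d$.
- **Smoothness is necessary.** For equal widths and $\beta\ge L\sqrt h/D$, part (a) gives $LD\sqrt{kd}/\varepsilon n$. At bounded depth this is of order $LDd^{3/4}/\varepsilon n$. So no argument based only on Lipschitz continuity and rank-one gradients can give Theorem 4.1.
- **The exponential mechanism is optimal in general.** With $\ell=h_0=1$, part (a) gives $d\min\{LD,\beta D^2\}/\varepsilon n$. This matches the exponential mechanism already at $\beta=L/D$.

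These are lower bounds for the class defined by Assumption 2.1. For $\ell=1$, the instance in (a) is a one-layer network with a non-convex output loss. For $\ell\ge2$, we do not claim that the instances are realized by a prescribed activation function.

## 8 Conclusion

The exponential mechanism is the best warm start for general smooth losses, but it is polynomially suboptimal for smooth networks. For them, non-convexity adds a privacy cost proportional to the number of neurons. When that number is $O(\sqrt d)$, both global minimization and stationarity are possible at the convex rate.

Several questions remain. First, we have not determined the optimal gradient norm when $k\gg\sqrt d$, a regime that includes general smooth losses. Second, our upper bounds hold for all $d$, but we have shown them to be optimal only for $d\le\varepsilon n$. Third, it is unclear whether the additive rate extends to smooth losses that depend on an arbitrary, example-specific $k$-dimensional projection. Finally, it would be valuable to obtain the stationarity guarantee with an efficient algorithm.

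## References

- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. *NeurIPS*, 2022.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- N. Carlini et al. Extracting training data from large language models. *USENIX Security*, 2021.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. *NeurIPS*, 2023a.
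- A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. *COLT*, 2023b.
- I. Goodfellow. Efficient per-example gradient computations. arXiv:1510.01799, 2015.
- S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
- A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. *ICML*, 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. arXiv:2311.13447, 2023.
- S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. *ICML*, 2020.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
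- D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
- É. Ricard. Hölder estimates for the noncommutative Mazur maps. *Archiv der Mathematik*, 2015.
- H. Shen, C.-L. Wang, Z. Xiang, Y. Ying, D. Wang. Differentially private non-convex learning for multi-layer neural networks. arXiv:2310.08425, 2023.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
- R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 1996.

# Appendix

## A Further Discussion of Related Work

**Excess Risk of Non-Convex Losses.** Ganesh et al. (2023a,b) study general non-convex losses, for which the dependence on $d$ is linear. The lower bound of Ganesh et al. (2023b) reduces from private selection (Steinke and Ullman, 2017). Our Theorem 7.1(a) also embeds a selection problem in a packing of a ball, using smooth bumps and a direct reconstruction argument. Faster rates are known under landscape conditions (Menart et al., 2023; Lowy et al., 2024).

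**Private Learning of Networks.** Bassily et al. (2022) prove margin guarantees that do not depend on the input dimension. Shen et al. (2023) treat, among other cases, well-specified models and the neural tangent kernel regime. Our guarantees concern the original empirical loss on arbitrary data.

**Sources of the Techniques.** Linear perturbation of the objective goes back to Chaudhuri et al. (2011), and Neel et al. (2020) use it without convexity. Talwar et al. (2014) bound convex private risk by Gaussian width. Regularized and iterated exponential mechanisms appear in Gopi et al. (2022) and Ganesh et al. (2023b). The nested recursion in Algorithm 1 is borrowed from the Parisi formula for spin glasses (see Panchenko, 2013). The map $W\mapsto C(W)$ is a noncommutative Mazur map, and Ricard (2015) proves Hölder estimates for such maps in Schatten norms. Lemma 4.3 is an estimate of this kind along a single vector. The rank-one form of per-example gradients is well known as a computational tool (Goodfellow, 2015).

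## B Proof of Theorem 3.2

Fix a regular $u$, and write $\theta,\theta',\theta''$ for the lifts of candidates $v,v',v''$.

If a linear functional $\langle a,\cdot\rangle$ is dominated by $\|\cdot\|_u$, then $\sqrt{2/\pi}\,\|a\|\le\mathbb E\|Z\|_u\le1$. So $\|\cdot\|_u$ is $\sqrt{\pi/2}$-Lipschitz. The width of the two-point set $\{\theta,\theta'\}$ is $\|\theta-\theta'\|/\sqrt{2\pi}$, and it is at most $\omega$. Hence
$$|u(v)-u(v')|\le\big(1+\sqrt{\pi/2}\big)\sqrt{2\pi}\,\omega\le6\omega.\tag{3}$$
For a run with score $G$ and $0\le j\le J$, define $Y_j=u(v)-\mathbb E[u(v)\mid z_{\le j}]$.

**Lemma B.1.** There is an absolute constant $C_1$ such that, for $2\le j\le J$ and $t\ge0$,
$$\mathbb Ee^{t\lambda_j\sigma Y_j}\le e^{C_1(t+t^2)}.$$

*Proof.* Generate $v'$ by continuing the algorithm afresh from $z_{\le j}$. Generate $v''$ by continuing it afresh from $z_{<j}$. Define $\xi'_j$, $\xi'_{j-1}$ and $\xi''_{j-1}$ as in Lemma 3.4, with $v'$ or $v''$ in place of $v$.

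Expanding both $u(v)$ and $u(v')$ around $v''$ gives
$$u(v)-u(v')\le\langle g(v''),\theta-\theta'\rangle+\|\theta-\theta''\|_u+\|\theta'-\theta''\|_u.$$
Since $\lambda_j=2\lambda_{j-1}$, it follows that
$$\lambda_j\sigma\big(u(v)-u(v')\big)\le\langle g(v''),\xi_j\rangle-\langle g(v''),\xi'_j\rangle+2\|\xi_{j-1}\|_u+2\|\xi'_{j-1}\|_u+4\|\xi''_{j-1}\|_u.\tag{4}$$

Given $z_{<j}$, the candidate $v''$ is independent of $\xi_j$ and of $\xi_j'$. By Lemma 3.4, each of the first two terms in (4) has moment generating function at most $e^{t^2/2}$.

The vectors $\xi_{j-1},\xi'_{j-1},\xi''_{j-1}$ have a common law. By Lemma 3.4, (G3) and (G1),
$$\mathbb Ee^{t\|\xi_{j-1}\|_u}\le\mathbb Ee^{ct\|Z\|_u}\le e^{ct+\pi c^2t^2/4}.$$
Hölder's inequality for five factors now bounds the moment generating function of the left side of (4) by $e^{C_1(t+t^2)}$. Finally, $Y_j=\mathbb E[u(v)-u(v')\mid z_{\le j},v]$, so Jensen's inequality gives the claim. ∎

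**Privacy.** Let $G$ and $G+u$ be neighboring scores. Let $P$ and $P'$ be the corresponding laws of $(z_1,\dots,z_{J+1})$, and let $\Lambda=\ln(dP'/dP)$. Take $\Delta_j$ from Lemma 3.3 with $H=u$, and set $\lambda_0=0$. Summation by parts gives
$$\Lambda=\sum_{j=1}^{J+1}\lambda_j(\Delta_j-\Delta_{j-1})=\sum_{j=0}^J(\lambda_{j+1}-\lambda_j)\big(u(v)-\Delta_j\big).$$
By Lemma 3.3, $u(v)-\Delta_j\le Y_j$. Using (3) for $j=0,1$, we obtain the pointwise bound
$$\Lambda\le\lambda_1(Y_0+Y_1)+\sum_{j=2}^J\lambda_jY_j\le\frac\varepsilon2+\sum_{j=2}^J\lambda_jY_j.$$

Put $b=\ln(1/\delta)\ge1$, $q=8b/\varepsilon$ and $t=qJ/\sigma=8\sqrt b/C_0$. The last sum has fewer than $J$ terms, so Hölder's inequality and Lemma B.1 give
$$\mathbb E_Pe^{q\Lambda}\le\exp\big(q\varepsilon/2+C_1(t+t^2)\big).$$
Choose $C_0$ large enough that $C_1(t+t^2)\le2b$. Then
$$P'(\Lambda>\varepsilon)\le e^{-(q-1)\varepsilon}\,\mathbb E_Pe^{q\Lambda}\le e^{\varepsilon-4b+2b}\le\delta.$$
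Hence $P'(S)\le e^\varepsilon P(S)+\delta$ for every event $S$. The ordered pair of neighbors was arbitrary, so the algorithm is $(\varepsilon,\delta)$-DP.

**Utility.** We first bound $V_0^G$ from below. Keeping only a maximizer $v^*$ of $G$ in the average that defines $V_J$ gives
$$V_J^G(z_{\le J})\ge V^G_{J+1}(z_{\le J},v^*)-\frac{\ln N}{\lambda_{J+1}}.$$
Now integrate out $z_J,\dots,z_1$, using $\mathbb Ee^{\langle Z,a\rangle-\|a\|^2/2}=1$ with $a=\lambda_j\sigma\theta(v^*)$. Since $2^J\ge\ln N$, we get
$$V_0^G\ge\max G-1/\lambda_1.$$

Next consider the zero score. Bound each bracket in $V^0_{J+1}$ by its own maximum over $v$. The variables then separate, and (G2) with $T=\lambda_j\sigma\theta(\mathcal V)$ shows that each level contributes at most $\sigma\omega$. Thus $V_0^0\le J\sigma\omega$.

Apply Lemma 3.3 with $H=-G$, $j=0$ and $\lambda=\lambda_1$:
$$\ln\mathbb Ee^{\lambda_1(\max G-G(v))}\le\lambda_1\big(\max G+V_0^0-V_0^G\big)\le\lambda_1J\sigma\omega+1.$$
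By Markov's inequality, with probability at least $1-\zeta$,
$$\max G-G(v)\le J\sigma\omega+\frac{24\,\omega}{\varepsilon}\big(1+\ln(1/\zeta)\big).$$
Substituting the value of $\sigma$ proves the theorem. ∎

## C Proof of Theorem 6.1

Write $|\cdot|=|\cdot|_{\mathcal C}$, and use the net and score from the proof of Theorem 4.1. The range of each Hessian of $\phi(\cdot,x)$ lies in $\mathcal C$. As in Lemma 4.2, the projection $\Pi$ onto that range satisfies $\|\Pi V\|\le|V|$. So the Taylor remainder of $u=\phi(\cdot,x)-\phi(\cdot,x')$ is at most $\beta|w-w'|^2$ in absolute value.

Let $I=1+\lceil\log_2\sqrt d\,\rceil$ and $\rho_i=2^{-i}D$ for $1\le i\le I$. By (G4), we can partition $\mathbb B_D$ into at most $2^{m_i}$ cells of $|\cdot|$-diameter at most $\rho_i$, where $1\le m_i\lesssim4^i\kappa$. Give the cells codewords in the unit ball of $\mathbb R^{m_i}$, at pairwise distance at least $1/2$. Let $c_i(w)$ be the codeword of the cell that contains $w$.

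Suppose $|w-w'|>\rho_I$, and take the least $i$ with $\rho_i<|w-w'|$. Then $|w-w'|\le4\rho_i$ and $c_i(w)\ne c_i(w')$. Therefore, in all cases,
$$|w-w'|^2\le\rho_I|w-w'|+32\sum_{i=1}^I\rho_i^2\,\|c_i(w)-c_i(w')\|.$$

Put $K=2L+2\beta\rho_I\sqrt\kappa$, and define
$$\theta(w)=\Big(Kw,\ \big(64I\beta\rho_i^2\sqrt{m_i}\,c_i(w)\big)_{i=1}^I\Big),\qquad\|y\|_u=\frac{\beta\rho_I}K|y_0|+\sum_{i=1}^I\frac{\|y_i\|}{2I\sqrt{m_i}}.$$
Then $\mathbb E\|Z\|_u\le1$, and $u$ is regular with $g(w')=(\nabla u(w')/K,0,\dots,0)$. Since $\rho_I\le D/\sqrt d$, the width is at most
$$KD\sqrt d+64I\beta\sum_{i=1}^I\rho_i^2m_i\lesssim LD\sqrt d+I^2\beta D^2\kappa.$$
Theorem 3.2 gives the risk bound. The proof of Corollary 5.1 uses only this bound and part 1 of Assumption 2.1, so it applies unchanged. ∎
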